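# The Pullback Step of Censored Flow Matching Is Governed by a Logarithmic Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Censored flow matching (CFM) imputes censored event times by pulling each censoring time back through the current flow, and then refits the flow. Its convergence theory lets the refit range over all vector fields. We ask how accurate the pullback is when the flow-matching loss is small, and what this implies when the refit is confined to a model class. We work at the population level, with densities on a compact interval that are bounded above and below, a positive Lipschitz base density, independent censoring away from the endpoints, and vector fields induced by candidate densities.

We first show that the excess flow-matching loss is equivalent to the logarithmic energy of the density error. If its square root is at most $\varepsilon$, the worst error after one completion step is of order $\varepsilon\lambda_\varepsilon$. Here $\lambda_\varepsilon$ is the top eigenvalue of the logarithmic kernel, truncated at scale $\varepsilon$, with respect to the censoring law. When $\lambda_\varepsilon$ is small, CFM reaches accuracy $\varepsilon$ geometrically over every well-specified class. When it is large, CFM stays at distance of order $\varepsilon$ from the truth over some well-specified convex class of dimension at most two.

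Consequently, if a small fraction $\rho$ of subjects share one administrative censoring date, the worst limiting error is $\exp\{-\Theta(1/\rho)\}$. The usual uniform weighting of flow time is critical: slightly more weight near the data makes this error zero, and slightly less makes it polynomial in $\rho$.

*Keywords:* administrative censoring, flow matching, logarithmic energy, pullback sampling, survival analysis

## 1 Introduction

A generator of event times has to be trained on records in which many events are known only to lie beyond a censoring time. Tan et al. (2026) proposed censored flow matching for this task. A one-dimensional flow is monotone, so a censoring time can be pulled back to a threshold in the base space, and a base sample above that threshold gives an imputed event time. CFM alternates this completion with least-squares flow matching. Tan et al. prove that it is an expectation–maximization (EM) algorithm when the loss is minimized over all vector fields. They prove convergence under regularity and uniqueness conditions.

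The two steps, however, use the flow differently. Training controls an average squared velocity error. The pullback reads the fitted distribution function at particular points and cuts the fitted density there. With an unrestricted refit this difference is invisible, because the refit reproduces the completed law exactly. With a restricted refit, the geometry of the loss decides which errors enter the next round.

This raises a question: **for which censoring laws does the flow-matching loss control the pullback step?** We answer it up to constants, under Assumption 1 below and for vector fields induced by densities.

The excess loss turns out to be a squared $H^{-1/2}$ norm of the density error. This is exactly the Sobolev exponent at which cutting a function at a point ceases to be a bounded operation. The pullback therefore amplifies errors, but only logarithmically. We identify the amplification factor for every admissible censoring law and every error level, and show that it gives both upper and lower bounds for the iteration.

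Concentration of the censoring times matters, in addition to their number. Administrative censoring, such as the 365-day cutoff in the transplant analysis of Tan et al., is the extreme case.

### 1.1 Related Literature

**EM and Generative Imputation.** Unrestricted CFM is the self-consistency iteration of Efron (1967), an instance of EM (Dempster et al., 1977); see Bacak (2026) for its finite-sample limit. It has long been understood that imputing and then solving a non-likelihood equation need not behave like EM (Buckley and James, 1979; Elashoff and Ryan, 2004).

Hosseintabar et al. (2025) prove convergence of diffusion-based EM, with training errors measured by Kullback–Leibler-type quantities. Khan et al. (2026) bound the effect of a given completion error on a flow-matching generator. We bound the reverse effect, from training error to completion error, on both sides. This closes the loop and covers arbitrary classes of bounded densities.

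**Geometry of the Loss.** Flow matching is due to Liu et al. (2022) and Lipman et al. (2022). For a Gaussian base, a particular time weighting links the loss to the likelihood (Song et al., 2021), and velocity errors of density-induced fields can be bounded by relative entropy (arXiv:2612.24225, Proposition A.2). We are not aware of an earlier two-sided description such as Theorem 1.

**Sobolev Multipliers.** The exceptional role of the exponent $1/2$ is classical (Strichartz, 1967; Lions and Magenes, 1972). So is the link between multipliers and trace inequalities (Stegenga, 1980; Maz'ya and Verbitsky, 1995), which underlies the untruncated case of our Lemma 1. Our direct proofs borrow radial variation from Beurling (1940), the splitting of scales from Brezis and Gallouet (1980), and an absorption argument from Berens and Lorentz (1972).

### 1.2 Organization

Section 2 describes CFM over a model class and determines the accuracy of the pullback. Section 3 treats convergence, Section 4 treats time weighting, and Section 5 discusses limitations. All proofs are in the Supplementary Materials that follow.

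## 2 Time-to-Event Generation over a Model Class

For a density $q$, let $F_q$ be its distribution function and $S_q=1-F_q$. The Sobolev norm is $\|g\|_{H^s}^2=\int(1+\xi^2)^s|\hat g(\xi)|^2\,d\xi$. We write $A\lesssim B$ if $A\le KB$ for a constant $K$, and $A\asymp B$ if also $B\lesssim A$. Constants depend only on $\kappa,\phi,a,b$ below, and on $\alpha$ in Section 4. They never depend otherwise on the event law, the censoring law or the model class. Covariates are suppressed until Remark 2.

**Assumption 1.** There are constants $\kappa\ge2$ and $0<a<b<1$ such that:

- (a) The base variable $Z$ has a density $\phi$ that is Lipschitz and strictly positive on $[0,1]$, and zero elsewhere.
- (b) The event time $T$ has a density $p$ on $[0,1]$ with $2/\kappa\le p\le\kappa/2$.
- (c) The censoring time $C$ is independent of $T$. The restriction $\nu$ of its law to $[0,1)$ is supported in $[a,b]$.

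Uniform and truncated exponential bases qualify, and $\nu$ may have atoms. Put $\rho=\nu([0,1))$. A subject with $C\ge1$ is never censored, so $p$ is identified whenever $\rho<1$. The restriction $a>0$ is used only in lower bounds.

### 2.1 Flow Matching and Logarithmic Energy

Let $\mathcal D$ be the set of densities on $[0,1]$ with values in $[1/\kappa,\kappa]$. For a target density $r$, take independent $T\sim r$, $Z\sim\phi$ and $U\sim\mathrm{Unif}(0,1)$, and set $T_u=(1-u)Z+uT$. The flow-matching loss is
$$
\mathcal L(v;r)=\mathbb E\big[\{v(U,T_U)-(T-Z)\}^2\big].
$$
Its minimizer is the *induced field* $v_r(u,x)=\mathbb E[T-Z\mid T_u=x]$, whose flow is the increasing map from $\phi$ to $r$ (Part A). Define
$$
\mathcal R(q;r)=\mathcal L(v_q;r)-\mathcal L(v_r;r),\qquad d(q)=\mathcal R(q;p)^{1/2}.
$$

**Theorem 1 (The Loss as a Logarithmic Energy).** Under Assumption 1(a), for all $q,r\in\mathcal D$,
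$$
\mathcal R(q;r)\asymp\|F_q-F_r\|_{H^{1/2}}^2\asymp\iint\log\frac1{|s-t|}\,(q-r)(s)\,(q-r)(t)\,ds\,dt .
$$

No smoothness or closeness of $q$ and $r$ is required. On $\mathcal D$ we also have $W_2(q,p)\asymp\|F_q-F_p\|_2$. Interpolating between $L^2$ and $H^1$ therefore gives
$$
d(q)^2\lesssim W_2(q,p)\lesssim d(q). \tag{1}
$$

### 2.2 Accuracy of the Pullback Flow

Under $v_q$, a censoring time $y$ pulls back to $z_q(y)=F_\phi^{-1}\{F_q(y)\}$. Pullback sampling then draws from $q$ restricted to $(y,1]$. With $F_\nu(t)=\nu([0,t))$, the completed event times have density
$$
\mathcal Eq(t)=\{1-F_\nu(t)\}\,p(t)+q(t)\int_{y<t}\frac{S_p(y)}{S_q(y)}\,d\nu(y). \tag{2}
$$
This density takes values in $[\kappa^{-3},\kappa^3]$, so Theorem 1 applies to it with $\kappa^3$ in place of $\kappa$.

For $0<\varepsilon\le1$, define
$$
\lambda_\varepsilon=\sup_{\|h\|_{L^2(\nu)}\le1}\iint\log\frac{e}{|x-y|\vee\varepsilon}\;h(x)h(y)\,d\nu(x)\,d\nu(y),
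$$
and let $\lambda_0=\lim_{\varepsilon\downarrow0}\lambda_\varepsilon\in[0,\infty]$. Comparing kernels gives
$$
\rho=\lambda_1\le\lambda_\varepsilon\le\lambda_{\theta\varepsilon}\le\lambda_\varepsilon+\rho\log(1/\theta),\qquad 0<\theta\le1. \tag{3}
$$

**Theorem 2 (Pullback and Completion Errors).** Under Assumption 1, for every $\varepsilon\in(0,1]$,
$$
\sup_{q\in\mathcal D:\,d(q)\le\varepsilon}\|z_q-z_p\|_{L^2(\nu)}\asymp\varepsilon\lambda_\varepsilon^{1/2},
\qquad
\sup_{q\in\mathcal D:\,d(q)\le\varepsilon}d(\mathcal Eq)\asymp\varepsilon\lambda_\varepsilon .
$$

Thus completion amplifies errors by a bounded factor if and only if the logarithmic kernel is a bounded operator on $L^2(\nu)$. For a single administrative date, $\nu=\rho\delta_{y_0}$, the factor is of order $\rho\log(e/\varepsilon)$. It grows without bound as the fit improves.

## 3 Convergence of CFM over a Model Class

Let $\mathcal P\subset\mathcal D$ be any class of densities. We call it well specified if $p\in\mathcal P$. When imputations come from $v_q$, the CFM loss of Tan et al. equals $\mathcal L(v;\mathcal Eq)$. A *CFM sequence with tolerance* $\zeta$ is therefore a sequence $p_0,p_1,\ldots\in\mathcal P$ such that
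$$
\mathcal L(v_{p_{k+1}};\mathcal Ep_k)\le\inf_{q\in\mathcal P}\mathcal L(v_q;\mathcal Ep_k)+\zeta^2 .
$$
It is *exact* if $\zeta=0$.

**Theorem 3 (Convergence and Its Failure).** Under Assumption 1, there are constants $0<\Lambda_1<1\le\Lambda_2$ and $c,K>0$ with the following properties.

- (a) Suppose $\lambda_\varepsilon\le\Lambda_1$ for some $\varepsilon\in[0,1]$. Then every CFM sequence, in every class $\mathcal P\subset\mathcal D$, satisfies
$$
d(p_k)\le2^{-k}d(p_0)+\varepsilon+K\Big\{\zeta+\inf_{q\in\mathcal P}d(q)\Big\}. \tag{4}
$$
- (b) Suppose $\lambda_\varepsilon\ge\Lambda_2$ for some $\varepsilon\in(0,1]$. Then there is a compact convex class $\mathcal P\subset\mathcal D$ of dimension one or two, with $p$ in its relative interior, in which every exact CFM sequence with $p_0\ne p$ satisfies
$$
\liminf_{k\to\infty}d(p_k)\ge c\,\varepsilon .
$$

Part (a) is global and allows nonconvex or misspecified classes and inexact training. In part (b) the class is well specified, training is exact, and no starting point other than the truth succeeds.

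Let $B(\nu)$ be the supremum of $\limsup_k d(p_k)$ over all well-specified classes and all exact CFM sequences.

**Corollary 1 (Administrative and Nearly Administrative Censoring).** Let Assumption 1 hold with $\rho>0$.

- (a) If $\rho\le\Lambda_1$, then $B(\nu)\le e^{1-\Lambda_1/\rho}$. If $\nu$ has an atom of mass $\rho_0>0$, then $B(\nu)\gtrsim e^{-\Lambda_2/\rho_0}$.
- (b) Let $0<\ell\le1$. If $\nu$ has a density at most $\rho/\ell$ and $\rho\log(2e^2/\ell)\le\Lambda_1$, then $B(\nu)=0$. If $\nu$ is carried by an interval of length $\ell$ and $\rho\log(e/\ell)\ge\Lambda_2$, then $B(\nu)\gtrsim\ell$.

For $\nu=\rho\delta_{y_0}$ and $\rho\to0$, the worst limiting error is therefore $\exp\{-\Theta(1/\rho)\}$. By (1), the same holds in Wasserstein distance. If the censoring dates are spread uniformly over a window of width $\ell$, the critical mass is of order $1/\log(1/\ell)$. Part (b) includes smooth censoring densities, so failure does not require the atoms that Tan et al. exclude.

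**Remark 1 (Comparison with Likelihood EM).** The logarithm comes from the loss. On bounded densities that are also bounded away from zero, relative entropy is equivalent to squared $L^2$ distance. Formula (2) gives $\|\mathcal Eq-p\|_2\lesssim\rho\|q-p\|_2$. The proof of Theorem 3(a) then shows that likelihood EM converges over every well-specified class once $\rho$ is below a constant, with or without atoms.

**Remark 2 (Covariates).** Suppose Assumption 1 and $\lambda_\varepsilon\le\Lambda_1$ hold conditionally on each covariate value, with common constants. Then (4) holds for every class of conditional densities taking values in $\mathcal D$, with $d^2$ averaged over covariates. Indeed, Theorem 1 and inequality (U) in Part B can be applied at each covariate value and then integrated.

## 4 Time Weighting for Censored Flow Matching

Now multiply the squared error in $\mathcal L$ by $(1-U)^{-\alpha}$. Up to a constant factor, this amounts to drawing $U$ from $\mathrm{Beta}(1,1-\alpha)$. Let $\mathcal R_\alpha$, $d_\alpha$ and $B_\alpha$ be the corresponding quantities.

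**Theorem 4 (Uniform Weighting Is Critical).** Let Assumption 1 hold and let $-1<\alpha<1/2$. Then
$$
\mathcal R_\alpha(q;r)\asymp\|F_q-F_r\|^2_{H^{(1+\alpha)/2}},\qquad q,r\in\mathcal D .
$$
For $\alpha\neq0$, there is also a constant $\rho_\alpha>0$ such that the following hold whenever $\rho\le\rho_\alpha$.

- (a) If $\alpha>0$, then (4) holds for $d_\alpha$ with $\varepsilon=0$, whatever the shape of $\nu$. In particular, $B_\alpha(\nu)=0$.
- (b) If $\alpha<0$ and $\nu=\rho\delta_{y_0}$, then $B_\alpha(\nu)\asymp\rho^{\,1+2/|\alpha|}$.

For light administrative censoring, the three regimes are as follows.

| Weight $(1-u)^{-\alpha}$ | Worst limiting error |
|---|---|
| $0<\alpha<1/2$ | $0$ |
| $\alpha=0$, as in CFM | $\exp\{-\Theta(1/\rho)\}$ |
| $-1<\alpha<0$ | $\Theta(\rho^{1+2/\lvert\alpha\rvert})$ |

In this setting, changing how $U$ is sampled removes the obstruction, without any model for the censoring law.

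## 5 Discussion

One eigenvalue of the censoring law describes the error of the pullback, the error of the completed data, and the accuracy that CFM can guarantee across model classes. The exact EM interpretation does not reveal this quantity, because an unrestricted refit is insensitive to the geometry of the loss.

The results have limits. The thresholds $\Lambda_1$ and $\Lambda_2$ are not matched, and the convergence guarantees require light censoring. The upper bounds cover induced fields. A general neural field need not be the induced field of the law it generates, and for general fields a small velocity error can be a much weaker guarantee (Zhou, 2026). The lower bounds are worst-case statements, with classes built from $p$ and $\nu$. They do not show that the networks fitted by Tan et al. are inaccurate. Sampling error is not analyzed.

## Supplementary Materials

### Part A. Proof of Theorem 1 and Its Weighted Form

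Fix $-1<\alpha<1/2$ and put $\gamma=(1+\alpha)/2$. Let $\mathcal F$ be the space of bounded measurable functions on $[0,1]$ with integral zero. For $f\in\mathcal F$, write $Q(t)=\int_0^tf$, extend both functions by zero, and put
$$
\omega(\sigma)=\sup_{0\le h\le\sigma}\|Q(\cdot+h)-Q\|_2 .
$$
Since $\int_{|\xi|\le1}|\hat Q|^2\le2\|Q\|_2^2=\pi^{-1}\int|\hat Q|^2$, low frequencies carry at most a fixed fraction of the mass. With the standard description of $H^\gamma$ by the modulus of continuity, this gives
$$
\|Q\|_{H^\gamma}^2\asymp\|f\|_{H^{\gamma-1}}^2\asymp\int|\xi|^{2\gamma}|\hat Q|^2\,d\xi\asymp\|Q\|_2^2+\int_0^1\frac{\omega(\sigma)^2}{\sigma^{2+\alpha}}\,d\sigma. \tag{5}
$$
For $\alpha=0$, the third expression is twice the logarithmic energy of $f$.

**Step 1: a quadratic form.** Set $\sigma=(1-u)/u$ and $Y_\sigma=T+\sigma Z=T_u/u$. Write $\phi_\sigma=\sigma^{-1}\phi(\cdot/\sigma)$ and $g_\sigma=g*\phi_\sigma$. For $T\sim r$, let $m_r(\sigma,y)=\mathbb E[Z\mid Y_\sigma=y]$.

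Because $T-Z=(T_u-Z)/u$, we have $v_r(u,x)=\{x-m_r(\sigma,x/u)\}/u$. Also $|d\sigma|=du/u^2$. With $w(\sigma)=(1+1/\sigma)^\alpha$, it follows that
$$
\mathcal R_\alpha(q;r)=\int_0^\infty\!\!\int w\,(m_q-m_r)^2\,r_\sigma\,dy\,d\sigma. \tag{6}
$$
For $0<y<1+\sigma$, define
$$
N_f(\sigma,y)=\int\Big\{\frac{y-t}{\sigma}-m_r(\sigma,y)\Big\}\phi_\sigma(y-t)f(t)\,dt ,
$$
and put
$$
n(\sigma)^2=\int \frac{N_f^2}{r_\sigma}\,dy,\qquad\|f\|_r^2=\int_0^\infty w\,n^2\,d\sigma .
$$
For $f=q-r$ we have exactly
$$
m_q-m_r=N_f/q_\sigma. \tag{7}
$$
Since $q_\sigma\asymp r_\sigma$, this yields $\mathcal R_\alpha(q;r)\asymp\|q-r\|_r^2$. It remains to prove $\|f\|_r\asymp\|Q\|_{H^\gamma}$ for all $f\in\mathcal F$.

**Step 2: the upper bound.** Let $A=[0,1]\cap[y-\sigma,y]$. Then $r_\sigma(y)\asymp|A|/\sigma$, and $\bar t=y-\sigma m_r(\sigma,y)$ lies in $A$. We can write
$$
N_f=\sigma^{-2}\int_A(\bar t-t)\,\phi\Big(\frac{y-t}{\sigma}\Big)\,d\{Q(t)-Q(y)\}.
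$$
On $A$, the integrand is $O(|A|)$ and has derivative $O(1)$. At the two ends of $A$, the function $Q$ equals $Q(y-\sigma)$ and $Q(y)$. Integration by parts and Cauchy–Schwarz give
$$
\frac{N_f^2}{r_\sigma}\lesssim\sigma^{-3}\Big\{|A|\,|Q(y-\sigma)-Q(y)|^2+\int_A|Q(t)-Q(y)|^2\,dt\Big\}.
$$
Integrating over $y$ shows that $n(\sigma)\lesssim\omega(\sigma)/\sigma$. Now use (5) for $\sigma\le1$, and $\omega\le2\|Q\|_2$ for $\sigma>1$.

**Step 3: following the flow.** For $0\le t\le1$, let $y_\sigma(t)\in[0,1+\sigma]$ be the quantile of $Y_\sigma$ at level $F_r(t)$. Then $t\le y_\sigma(t)\le t+\sigma$. For $0<t<1$, implicit differentiation gives $\partial_\sigma y_\sigma=m_r(\sigma,y_\sigma)$.

Thus the quantile curves $u\mapsto u\,y_\sigma(t)$ are trajectories of $v_r$. They are the only interior trajectories, since the distribution function of $T_u$ is strictly increasing and is constant along any trajectory. This identifies the flow as the increasing map from $\phi$ to $r$.

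Direct differentiation gives $(\partial_\sigma+m_r\partial_y)Q_\sigma=-N_f$. Hence $G_\sigma(t)=Q_\sigma\{y_\sigma(t)\}$ satisfies
$$
G_\sigma(t)-Q(t)=-\int_0^\sigma N_f\{s,y_s(t)\}\,ds .
$$
The variable $y_s(T)$ has density $r_s$, and $r_s\lesssim(1+s)^{-1}$. Minkowski's inequality therefore gives
$$
\|G_\sigma-Q\|_2\lesssim\int_0^\sigma\frac{n(s)}{1+s}\,ds. \tag{8}
$$
As $\sigma\to\infty$, $G_\sigma\to0$ uniformly. Since $\alpha>-1$, Cauchy–Schwarz now yields $\|Q\|_2\lesssim\|f\|_r$.

**Step 4: the lower bound.** Extend $y_\sigma$ by constants outside $[0,1]$, so that $G_\sigma=0$ there. Let $0<h\le\sigma\le1$. Since $r_\sigma(y)\gtrsim\min(y,\sigma,1+\sigma-y)/\sigma$, we have
$$
y_\sigma(t+h)-y_\sigma(t)\lesssim\sqrt{h\sigma}.
$$
Each $y\in(0,1+\sigma)$ lies between $y_\sigma(t)$ and $y_\sigma(t+h)$ for a set of $t$ of length $h$. Consequently,
$$
\|G_\sigma(\cdot+h)-G_\sigma\|_2^2\lesssim h\sqrt{h\sigma}\,\|Q_\sigma'\|_2^2 .
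$$
The distributional derivative of $\phi_\sigma$ is a signed measure on $[0,\sigma]$ with total mass zero and total variation $O(1/\sigma)$. Thus $\|Q_\sigma'\|_2\lesssim\omega(\sigma)/\sigma$. Together with (8), this gives
$$
\omega(\theta\sigma)\lesssim\int_0^\sigma n(s)\,ds+\theta^{3/4}\omega(\sigma),\qquad0<\theta,\sigma\le1 .
$$
Let $W=\int_0^1\omega^2\sigma^{-2-\alpha}\,d\sigma$, which is finite because $Q$ is Lipschitz. Square the last display and integrate against $\sigma^{-2-\alpha}\,d\sigma$. Apply Hardy's inequality
$$
\int_0^1\sigma^{-2-\alpha}\Big(\int_0^\sigma n\Big)^2d\sigma\lesssim\int_0^1\sigma^{-\alpha}n^2\,d\sigma,
$$
and bound the part of $W$ over $[\theta,1]$ by a multiple of $\|Q\|_2^2$. The result is
$$
W\le K_\theta\|f\|_r^2+K\theta^{1/2-\alpha}W ,
$$
with $K$ independent of $\theta$. Choose $\theta$ so that the last coefficient is at most $1/2$, and apply (5). ∎

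### Part B. Proof of Theorem 2

Write $\|f\|=\|f\|_p$. This norm comes from an inner product on $\mathcal F$, and $\|f\|\lesssim\|f\|_\infty$. In Parts B and C we take $\alpha=0$. Put
$$
[f]_\varepsilon=\|f\|+\varepsilon\|f\|_\infty,\qquad
M_qf(t)=F_\nu(t)f(t)+q(t)\int_{y<t}\frac{Q(y)}{S_q(y)}\,d\nu(y),\qquad M=M_p .
$$
By (2), $\mathcal Eq-p=M_q(q-p)$. The primitive of $M_qf$ is
$$
\widetilde Q(t)=\int_{y<t}\Big\{Q(t)-S_q(t)\frac{Q(y)}{S_q(y)}\Big\}\,d\nu(y). \tag{9}
$$
Thus $M_q$ maps $\mathcal F$ into itself. Since $S_q\gtrsim1$ on $[0,b]$, we also have
$$
\|M_qf\|_\infty\lesssim\|f\|_\infty,\qquad\|(M_q-M)f\|\lesssim\|q-p\|_\infty\int|Q|\,d\nu. \tag{10}
$$

**Lemma 1.** For $f\in\mathcal F$, $q\in\mathcal D$ and $0<\varepsilon\le1$, we have $\|Q\|_{L^2(\nu)}\lesssim\lambda_\varepsilon^{1/2}[f]_\varepsilon$ and
$$
\|M_qf\|+\int|Q|\,d\nu\lesssim\lambda_\varepsilon[f]_\varepsilon. \tag{U}
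$$

*Proof.* For $g\in H^{1/2}$, let $g(x,s)$ be its Poisson extension to the half-plane $s>0$. Then $\|\nabla g\|_{L^2}\lesssim\|g\|_{H^{1/2}}$. Define
$$
g^*(y)=\int_\varepsilon^\infty|\nabla g(y,s)|\,ds .
$$

*Large scales.* Apply the mean value property on the disc of radius $s/2$ about $(y,s)$. It gives $|\nabla g(y,s)|\lesssim\|g\|_{H^{1/2}}/s$. For $s\ge1$ we also have $|\nabla g(y,s)|\lesssim s^{-3/2}\|g\|_2$. Integrating the mean value inequality over $\varepsilon\le s\le1$ therefore gives
$$
g^*(y)\lesssim\|g\|_2+\int_{\varepsilon/2<|z-y|<2}\frac{|\nabla g(z)|}{|z-y|}\,dz ,
$$
where $z$ ranges over the half-plane and $y$ is identified with $(y,0)$.

Regard the last integral as an operator $J$ from $L^2(dz)$ to $L^2(\nu)$, applied to $|\nabla g|$. The kernel of $JJ^*$ is at most a constant times $\log\{e/(|y-y'|\vee\varepsilon)\}$. Indeed, the region $|z-y|\le2|y-y'|$ contributes $O(1)$ by scaling, and on the remaining region the integrand is $O(|z-y|^{-2})$. Since $\rho\le\lambda_\varepsilon$,
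$$
\|g^*\|_{L^2(\nu)}\lesssim\lambda_\varepsilon^{1/2}\|g\|_{H^{1/2}}. \tag{11}
$$

*Small scales.* Harmonicity gives $|\partial_s^2Q|=|\partial_x^2Q|\lesssim\|f\|_\infty/s$. Integrating downward from height $\varepsilon$, we obtain for $s\le\varepsilon$
$$
|\partial_sQ(y,s)|\lesssim\varepsilon^{-1}[f]_\varepsilon\{1+\log(\varepsilon/s)\},\qquad
|g(y,s)|\lesssim g^*(y)+\|g\|_{H^{1/2}}\log(\varepsilon/s). \tag{12}
$$
For $s\ge\varepsilon$ we simply have $|g(y,s)|\le g^*(y)$. In particular, $|Q(y)|\lesssim Q^*(y)+[f]_\varepsilon$. With (11), this proves the first assertion. Cauchy–Schwarz and $\rho\le\lambda_\varepsilon$ then bound $\int|Q|\,d\nu$.

*Cutting at a point.* Let $g$ be smooth and compactly supported. The function $s\mapsto\int_y^\infty g(x,s)\,\partial_xQ(x,s)\,dx$ tends to $\int_y^\infty gf$ as $s\to0$, and to zero as $s\to\infty$. Its derivative is
$$
\int_y^\infty(\partial_sg\,\partial_xQ-\partial_xg\,\partial_sQ)\,dx-g(y,s)\,\partial_sQ(y,s).
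$$
Integrate over $s$. Use Cauchy–Schwarz for the first term, and (12) for the second term when $s\le\varepsilon$. This gives
$$
\Big|\int_y^\infty gf\Big|\lesssim g^*(y)Q^*(y)+[f]_\varepsilon\{g^*(y)+\|g\|_{H^{1/2}}\}.
$$
Integrating against $\nu$ and using (11) yields
$$
\Big|\int gF_\nu f\Big|\lesssim\lambda_\varepsilon[f]_\varepsilon\|g\|_{H^{1/2}}.
$$
The other term of $M_qf$ is supported in $[0,1]$ and is uniformly $O(\int|Q|\,d\nu)$. Duality and (5) now give (U). ∎

**Lemma 2.** If $\rho>0$ and $0<\varepsilon\le1$, there is $f\in\mathcal F$ with $\|Q\|_{L^2(\nu)}\gtrsim\lambda_\varepsilon^{1/2}$ and
$$
\|f\|=1,\qquad\|f\|_\infty\lesssim\varepsilon^{-1},\qquad\|Mf\|\gtrsim\lambda_\varepsilon. \tag{L}
$$

*Proof.* Let $k(x)=\int_\varepsilon^e e^{-x^2/(2s^2)}\,ds/s$. Then
$$
k(x)\gtrsim\log\frac e{|x|\vee\varepsilon}\quad(|x|\le1),\qquad
0\le\hat k(\xi)\lesssim\frac{e^{-\varepsilon^2\xi^2/4}}{1+|\xi|}.
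$$
Choose $h\ge0$ of unit norm in $L^2(\nu)$ such that
$$
E:=\iint k(x-y)h(x)h(y)\,d\nu(x)\,d\nu(y)=\frac1{2\pi}\int\hat k\,|\widehat{h\nu}|^2\gtrsim\lambda_\varepsilon .
$$
Let $\chi$ be a fixed smooth cutoff, compactly supported in $(0,1)$ and equal to one on $[a,b]$. Put $\psi=E^{-1/2}\chi\cdot\{k*(h\nu)\}$.

Bounded Lipschitz functions are multipliers of $H^{1/2}$, so the bound on $\hat k$ gives $\|\psi\|_{H^{1/2}}\lesssim1$. Cauchy–Schwarz in the Fourier variable gives
$$
\|\psi\|_\infty+\|\psi'\|_\infty\lesssim\Big\{\int(1+\xi^2)\hat k\,d\xi\Big\}^{1/2}\lesssim\varepsilon^{-1}.
$$
Also $\int\psi h\,d\nu=E^{1/2}$, so $\int\psi^2\,d\nu\gtrsim\lambda_\varepsilon$.

Take $Q=S_p\psi$ and $f=Q'$. Then $\|f\|\lesssim1$, $\|f\|_\infty\lesssim\varepsilon^{-1}$ and $\|Q\|_{L^2(\nu)}\gtrsim\lambda_\varepsilon^{1/2}$. By (9), the primitive of $Mf$ is $\widetilde Q=S_p\tilde\psi$, where $\tilde\psi'=F_\nu\psi'$. Two integrations by parts give
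$$
\tfrac12\int\psi^2\,d\nu=-\int F_\nu\psi\psi'=\int\psi'\tilde\psi\lesssim\|\psi'\|_{H^{-1/2}}\|\widetilde Q\|_{H^{1/2}}\lesssim\|Mf\| .
$$
Here we used that $1/S_p$ agrees on the support of $\chi$ with a bounded Lipschitz function. Hence $\|Mf\|\gtrsim\lambda_\varepsilon$.

Finally, apply (U) at scale $\theta\varepsilon$ and use (3):
$$
\lambda_\varepsilon\lesssim\|Mf\|\lesssim\lambda_\varepsilon\{1+\log(1/\theta)\}(\|f\|+\theta).
$$
A small constant $\theta$ shows that $\|f\|\gtrsim1$. We may therefore normalize $f$. ∎

*Proof of Theorem 2.* The case $\rho=0$ is trivial. By Assumption 1(a), $|z_q-z_p|\asymp|F_q-F_p|$. If $d(q)\le\varepsilon$, then $[q-p]_\varepsilon\lesssim\varepsilon$, and Lemma 1 gives both upper bounds.

For the lower bounds, take $q=p+\delta\varepsilon f$, with $f$ from Lemma 2 and $\delta$ a small constant. Then $q\in\mathcal D$ and $d(q)\le\varepsilon$, and the first lower bound follows. By (10) and (U), $\|(M_q-M)f\|\lesssim\delta\lambda_\varepsilon$. Hence $\|\mathcal Eq-p\|=\delta\varepsilon\|M_qf\|\gtrsim\varepsilon\lambda_\varepsilon$. ∎

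### Part C. Proofs of Theorem 3 and Corollary 1

**Theorem 3(a).** Let $r=\mathcal Ep_k$ and $\eta=\zeta+\inf_{\mathcal P}d$. Theorem 1 and the defining inequality of a CFM sequence give
$$
\|p_{k+1}-r\|\lesssim\inf_{q\in\mathcal P}\|q-r\|+\zeta\lesssim\|r-p\|+\eta .
$$
By (U) and the triangle inequality,
$$
d(p_{k+1})\le K_0\big[\lambda_\varepsilon\{d(p_k)+\varepsilon\}+\eta\big]
$$
for a constant $K_0\ge1$. Take $\Lambda_1=1/(2K_0)$ and iterate. The case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$.

**Theorem 3(b).** Choose $\Lambda_2\ge1$ so that $\lambda_\varepsilon\ge\Lambda_2$ forces $\|Mf\|\ge10$ in (L). By (3), $\lambda_\varepsilon$ is continuous and $\lambda_1\le1$. After increasing $\varepsilon$, we may therefore assume $\lambda_\varepsilon=\Lambda_2$.

*Step 1: an expanding subspace.* We find $V\subset\mathcal F$ of dimension one or two such that
$$
\|P_VMf\|\ge2\|f\|,\qquad\|f\|_\infty\lesssim\|f\|/\varepsilon\qquad(f\in V), \tag{13}
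$$
where $P_V$ is the orthogonal projection.

Let $e_1$ be the function in (L). If $|\langle e_1,Me_1\rangle|\ge2$, take $V=\operatorname{span}(e_1)$. Otherwise write $Me_1=\beta_1e_1+\beta_2e_2$, with $e_1,e_2$ orthonormal, $|\beta_1|<2$ and $\beta_2>9$. By (10), $\|e_2\|_\infty\lesssim1/\varepsilon$. So the second condition in (13) holds throughout $\operatorname{span}(e_1,e_2)$.

If some unit vector $e$ in this plane has $|\langle e,Me\rangle|\ge2$, take $V=\operatorname{span}(e)$. If none does, the symmetric part of the compression of $M$ to the plane has norm less than $2$. Its antisymmetric part is then a right-angle rotation multiplied by a factor of modulus at least $\beta_2-2>7$. The whole plane satisfies (13).

*Step 2: the completed law.* For a small constant $\delta$, set
$$
\mathcal B=\{f\in V:\|f\|\le\delta\varepsilon\},\qquad\mathcal P=p+\mathcal B .
$$
Elements of $\mathcal B$ are uniformly $O(\delta)$, so $\mathcal P\subset\mathcal D$. Let $p_k=p+f$ and $\mathcal Ep_k=p+g$. By (U), (10) and (13),
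$$
\|g\|_\infty\lesssim\delta,\qquad\|g\|\lesssim\|f\|,\qquad\|g-Mf\|\lesssim\delta\|f\|. \tag{14}
$$

*Step 3: the refit.* Define $N$ relative to $p$, and let $h\in\mathcal B$. By (6) and (7), $\mathcal R(p+h;p+g)^{1/2}$ is the $L^2(w\,dy\,d\sigma/p_\sigma)$ norm of
$$
\frac{\sqrt{p_\sigma(p+g)_\sigma}}{(p+h)_\sigma}\,N_h-\sqrt{\frac{p_\sigma}{(p+g)_\sigma}}\;N_g .
$$
Both coefficients are uniformly $1+O(\delta)$. Hence
$$
\big|\mathcal R(p+h;p+g)^{1/2}-\|h-g\|\big|\lesssim\delta(\|h\|+\|g\|). \tag{15}
$$
Write $p_{k+1}=p+f^+$, and let $f^\circ$ be the point of $\mathcal B$ nearest to $g$. Both $\|f^\circ\|$ and $\|f^\circ-g\|$ are at most $\|g\|$. Comparing the losses of $f^+$ and $f^\circ$ through (15) gives
$$
\|f^+-g\|\le\|f^\circ-g\|+O(\delta)(\|f^+\|+\|g\|).
$$
In particular, $\|f^+\|\le3\|g\|$ for small $\delta$. By convexity of $\mathcal B$ and (14),
$$
\|f^+-f^\circ\|^2\le\|f^+-g\|^2-\|f^\circ-g\|^2\lesssim\delta\|f\|^2 .
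$$
Moreover, $\|f^\circ\|=\min(\|P_Vg\|,\delta\varepsilon)$. Choose $\delta$ so that $\|P_Vg\|\ge\frac74\|f\|$ and $\|f^+-f^\circ\|\le\frac14\|f\|$. Then
$$
\|f^+\|\ge\min\Big(\tfrac32\|f\|,\ \tfrac34\delta\varepsilon\Big).
$$
Every sequence with $p_0\neq p$ thus eventually satisfies $\|p_k-p\|\ge\frac34\delta\varepsilon$. Theorem 1 completes the proof. ∎

**Corollary 1.** We apply Theorem 3 with the following four bounds.

- By (3), $\lambda_\varepsilon\le\rho\log(e/\varepsilon)$.
- Testing with the indicator of an atom gives $\lambda_\varepsilon\ge\rho_0\log(e/\varepsilon)$.
- If $\nu$ has density at most $\rho/\ell$, Schur's test gives $\lambda_0\le(2\rho/\ell)\int_0^{\ell/2}\log(e/t)\,dt=\rho\log(2e^2/\ell)$.
- If $\nu$ is carried by an interval of length $\ell$, testing with a constant gives $\lambda_\ell\ge\rho\log(e/\ell)$. ∎

### Part D. Proof of Theorem 4

The norm equivalence was proved in Part A. Now let $\|\cdot\|$ denote the weighted norm, and recall that $\gamma=(1+\alpha)/2$. Formulas (9), (10) and (15) remain valid.

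We use the following result of Strichartz (1967), together with its dual. Multiplication by the indicator of a half-line is bounded on $H^s(\mathbb R)$ for $|s|<1/2$. By translation invariance, the bound does not depend on the endpoint.

**(a)** Here $-1/2<\gamma-1<0$, so $\|F_\nu f\|_{H^{\gamma-1}}\lesssim\rho\|f\|$. Since $\gamma>1/2$, Sobolev embedding gives $\|Q\|_\infty\lesssim\|f\|$. Thus $\|M_qf\|\lesssim\rho\|f\|$, and the proof of Theorem 3(a) applies with $\varepsilon=0$ and $\rho$ in place of $\lambda_\varepsilon$.

**(b)** Here $0<\gamma<1/2$. For $0<\varepsilon\le1$, put
$$
h=\varepsilon^{2/(2-\alpha)},\qquad\mu_\varepsilon=\rho h/\varepsilon=\rho h^{\alpha/2}.
$$
We verify (U) and (L) with $\mu_\varepsilon$ in place of $\lambda_\varepsilon$.

Compare $Q(y)$ with its average over $[y,y+h]$. Since $\|h^{-1}\mathbf 1_{[0,h]}\|_{H^{-\gamma}}\lesssim h^{\gamma-1/2}$,
$$
\|Q\|_\infty\lesssim h^{\alpha/2}\|f\|+h\|f\|_\infty=h^{\alpha/2}[f]_\varepsilon .
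$$
The functions $\mathbf 1_{(y,\infty)}S_q$, for $0\le y\le b$, are uniformly bounded in $H^\gamma$. Formula (9) and the multiplier bound therefore give $\|M_qf\|\lesssim\rho(\|f\|+\|Q\|_\infty)$. This proves (U).

For (L), fix a smooth function $\chi_0$ with $\chi_0(0)=1$, supported where $|t|<\min\{a,(1-b)/2\}$. Set
$$
Q(t)=(h/\varepsilon)\,\chi_0\{(t-y_0)/h\}.
$$
By scaling in (5), $\|f\|\asymp h^{1-\alpha/2}/\varepsilon=1$, and $\|f\|_\infty\lesssim1/\varepsilon$. For $t>(1+b)/2$, formula (9) gives $\widetilde Q(t)=-\mu_\varepsilon S_p(t)/S_p(y_0)$. Hence $\|Mf\|\gtrsim\|\widetilde Q\|_2\gtrsim\mu_\varepsilon$. Normalizing $f$ proves (L).

The proof of Theorem 3 used $\lambda_\varepsilon$ only through (U), (L), its continuity, and $\lambda_1\le1$. It therefore applies to $\mu_\varepsilon$. The equation $\mu_\varepsilon=\Lambda$ has the solution $\varepsilon=(\rho/\Lambda)^{1+2/|\alpha|}$. Using it at the two thresholds gives both bounds on $B_\alpha$. ∎
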